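# Reaching More, Sampling Less: The Precision–Recall Frontier of Cutoff Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncation is the standard way to keep language-model outputs valid, but models rank some invalid tokens above valid ones, so a cutoff must either admit errors or discard valid continuations. Recent work argues that these local losses compound, leaving any high-precision cutoff strategy with exponentially small sequence recall. We ask what the sequence-level precision–recall frontier actually is. When the top token is valid and the ranks of valid tokens depend only on the position, we determine it up to an exponentially small error. The optimal recall is a digit expansion of the error budget, and for the ranking valid–invalid–valid it converges to a rescaled Cantor function. Recall can therefore stay constant at every length, even when every step has a local trade-off. For arbitrary models with outputs of length $d$ and valid tokens within rank $K$, the worst-case recall at a fraction $\pi$ of the best precision is $(\lfloor\log_K(1/\pi)\rfloor+o(1))/d$. What compounds is diversity: under the local hypothesis alone, every Hill diversity of positive order decays exponentially.

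## 1 Introduction

| Required precision | 0.99 | 0.9 | 0.5 | 0.2 |
|---|---|---|---|---|
| Best recall, cutoff depends on the position | 0 | 0 | 0 | 0 |
| Best recall, cutoff depends on the prefix | 1/400 | 1/20 | 1/4 | 7/10 |

*Table 1: Optimal sequence recall as the length tends to infinity, when the valid tokens at every valid prefix have ranks 1–10 and 21–30. The rows follow from Theorems 5.1 and 4.5, respectively.*

Top-$k$, top-$p$ and min-$p$ sampling all sort the vocabulary and keep an initial segment. Banayeeanzade et al. [1] call such rules *cutoff strategies* and allow the cutoff to depend arbitrarily on the prefix. They observe that valid and invalid tokens are interleaved in the ranking, a failure of *order calibration*. Their Theorem 4.2 states that if $m$ positions have a constant local precision–recall trade-off, then sequence precision $1-\delta$ forces sequence recall to be at most $(1-\delta)^{-C}e^{-cm}$.

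Consider the model of Table 1. At every valid prefix, every cutoff has local precision at most $2/3$ or local recall at most $1/2$. Keep the top ten tokens at the first step. If the tenth is drawn, keep the whole vocabulary from then on, and otherwise decode greedily. This strategy has precision at least $0.9$ and recall at least $1/20$ at every length.

Precision is measured under the decoder's distribution, while recall is measured under the uniform distribution on valid outputs. A strategy can therefore earn the two on different branches. Read as a statement about local trade-offs at prefixes, the compounding theorem is false. Its formal version in the appendix of [1] is correct, but it rests on a stronger hypothesis that can hold at very few positions (Corollary 4.7). This leaves the basic question open:

> *Given the ranks of the valid tokens, how much of the valid set can a cutoff strategy reach at a prescribed precision?*

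We answer it by treating the allowed error as a budget that is passed down the generation tree. Each step converts the budget through a convex map, which can be read off the local precision–recall curve. Whole units buy entire subtrees, and the remainder moves one token further along the greedy path. Convexity shows that spreading the budget over many branches gains essentially nothing.

**Contributions.**

1. We determine the frontier for position-dependent rank profiles (Theorem 4.3). For a repeated profile, its limit is a singular function. The validity of the second-ranked token decides between a power law and a threshold at high precision (Theorem 4.5).
2. We find the sharp worst-case recall over all models and valid sets. It is of order $1/d$ once precision may fall by a factor $K$ (Theorem 4.6).
3. We prove a compounding theorem for diversity that needs only the local hypothesis (Theorem 5.1). For Hill orders below one, we determine the optimum in every model up to a polynomial factor (Theorem 5.2).

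## 2 Related Work

**Truncation and coverage.** The framework and the closest result are those of [1]. Hewitt et al. [2] and Finlayson et al. [3] study truncation as support recovery at a single step, and Zhou et al. [4] measure its local diversity and risk on a prefix tree. Khanbayov and Kurban [5] bound the sequence-level distance between two given cutoff rules. We optimize sequence recall over the whole class.

**Quality–diversity trade-offs.** Verine et al. [6] analyze precision and recall under temperature scaling. Papagiannis et al. [7] derive the optimal decoder under entropy and cross-entropy constraints when arbitrary next-token distributions are allowed. Cutoff strategies are not closed under mixing, and their frontier is in general neither convex nor concave.

**Mathematical antecedents.** Using randomness in the history in place of a coin is the purification idea of Dvoretzky, Wald and Wolfowitz [8], developed for atomless decision processes in [9]. A generation tree has atoms, and our formula quantifies their cost. McMahan [10] gives approximation algorithms for deterministic constrained policies. Our digits form an $f$-expansion in the sense of Rényi [11], and reading them in a fixed base is an instance of Parry's construction [12]. The optimality argument resembles that for bold play [13], which also has a singular value function. The product bound on Hellinger affinities used in Lemma A.1 goes back to Kakutani [14].

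## 3 Preliminaries

We use the setting of [1]. Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$ and a nonempty valid set $V\subseteq\mathcal V^d$. For a prefix $u$, let $N(u)$ count its valid completions, and call $u$ valid if $N(u)>0$. Its valid tokens are $G(u)=\{w:N(uw)>0\}$.

The model ranks the tokens at each prefix, with ties broken in a fixed way. Let $G_k(u)$ be the set of valid tokens among the top $k$, and write

$$j_u(k)=|G_k(u)|,\qquad e_u(k)=k-j_u(k).$$

The *rank profile* at $u$ is the set of ranks of the tokens in $G(u)$. Throughout, $K\in\{2,\dots,|\mathcal V|\}$ is an upper bound on all these ranks.

**Definition 3.1 (Cutoff strategies and the frontier).** A cutoff strategy $S$ assigns a cutoff $k(u)\in\{1,\dots,|\mathcal V|\}$ to every prefix and samples uniformly from the top $k(u)$ tokens. Let $Q_S$ be the resulting distribution. A prefix or sequence is *reachable* if it has positive probability. Define

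$$\mathrm{Prec}(S)=Q_S(V),\qquad \mathrm{Rec}(S)=\frac{|\{y\in V:Q_S(y)>0\}|}{|V|}.$$

The best precision is $P^\star=\max_S\mathrm{Prec}(S)$. For $\delta\in[1-P^\star,1]$, the frontier is

$$R(\delta)=\max\{\mathrm{Rec}(S):\mathrm{Prec}(S)\ge1-\delta\}.$$

To *open* a prefix means to keep the whole vocabulary at that prefix and at all its extensions.

**Definition 3.2 (Local trade-off).** At a valid prefix $u$ of length less than $d$, cutoff $k$ has local precision and local recall

$$\alpha_u(k)=\frac{j_u(k)}k,\qquad \beta_u(k)=\sum_{w\in G_k(u)}\frac{N(uw)}{N(u)}.$$

Set

$$s(u)=\max_k\alpha_u(k)\beta_u(k),\qquad \kappa=\max_{y\in V}\prod_{t=1}^d s(y_{<t}).$$

We have $s(u)=1$ exactly when all valid tokens at $u$ precede all invalid ones. Suppose every valid sequence passes through $m$ prefixes at which each cutoff has local precision or local recall at most $1-\gamma$. Then $\kappa\le(1-\gamma)^m$. Local trade-offs at many positions thus make $\kappa$ exponentially small.

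**Definition 3.3 (Hill diversity [15]).** If $\mathrm{Prec}(S)>0$, let $\mu=Q_S(\cdot\mid V)$. For $q\ge0$ with $q\ne1$, define

$$\mathrm{Div}_q(S)=\frac1{|V|}\Big(\sum_{y:\,\mu(y)>0}\mu(y)^q\Big)^{1/(1-q)},\qquad \mathrm{Div}_1(S)=\frac{e^{H(\mu)}}{|V|},$$

where $H$ is Shannon entropy. This quantity is nonincreasing in $q$. Order $0$ is recall, and order $1$ is the diversity of [1].

## 4 Recall Survives: Local order failures need not compound

We first compute the frontier under the invariant branching condition of [1], assuming also that greedy decoding stays valid. Section 4.3 removes both conditions.

### 4.1 The frontier is a digit expansion of the error budget

**Assumption 4.1.** Every valid prefix of length $t-1$ has exactly $v_t$ valid tokens, and its top-ranked token is valid.

Under this assumption $|V|=v_1\cdots v_d$ and $P^\star=1$. The rank profile may still vary between prefixes.

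**Definition 4.2 (Budget map).** For a valid prefix $u$ of length $t-1$, define

$$\Lambda_u(x)=\max_k\big(kx-e_u(k)\big),\qquad 0\le x\le1.$$

Extend it to $[0,\infty)$ by $\Lambda_u(x+1)=\Lambda_u(x)+v_t$. Let $\Lambda_t^-$ be the map at the greedy prefix of length $t-1$. Let $\Lambda_t^+$ be the pointwise maximum over all valid prefixes of that length. Put

$$F^\pm=\frac1{|V|}\,\Lambda_d^\pm\circ\cdots\circ\Lambda_1^\pm .$$

A decoder that keeps $k$ tokens and may fail with probability $x$ has $kx$ units of failure to distribute. The invalid tokens consume $e_u(k)$ units. Thus $\Lambda_u(x)$ is the most that can be left for the valid tokens.

**Theorem 4.3 (Precision–recall frontier).** *Under Assumption 4.1, for every $\delta\in[0,1]$,*

$$F^-(\delta)\ \le\ R(\delta)\ \le\ F^+(\delta+\sqrt\kappa)+\sqrt\kappa .$$

*If the rank profile depends only on the position, then $F^-=F^+$. This function is then the frontier, up to an error of $\sqrt\kappa$ in each coordinate.*

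**Interpretation.** For $\delta<1$, start from $\delta_0=\delta$ and split the budget into integer and fractional parts:

$$\Lambda_t^-(\delta_{t-1})=b_t+\delta_t,\qquad b_t\in\mathbb Z,\quad 0\le\delta_t<1. \tag{1}$$

Then

$$F^-(\delta)=\sum_{t=1}^d\frac{b_t}{v_1\cdots v_t}+\frac{\delta_d}{|V|}. \tag{2}$$

At step $t$ of the greedy path, the strategy opens $b_t$ side branches and decodes the other side branches greedily. It needs validity labels at only $d$ prefixes. The proof is in Appendix A.

When the first position has many valid tokens, that position alone nearly determines the frontier, even if later profiles depend on the prefix.

**Theorem 4.4 (The first token determines the frontier).** *Under Assumption 4.1, every cutoff strategy satisfies $\mathrm{Prec}(S)+\mathrm{Rec}(S)\le1+\kappa$. Moreover, with $\varnothing$ the empty prefix,*

$$\frac{\lfloor\Lambda_\varnothing(\delta)\rfloor}{v_1}\ \le\ R(\delta)\ \le\ \frac{\Lambda_\varnothing(\delta)}{v_1}+\frac{\kappa}{s(\varnothing)} .$$

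**Interpretation.** In this setting, local trade-offs at $m$ positions give $\mathrm{Rec}\le\delta+e^{-cm}$. The term $\delta$ cannot be removed. If the first position is order calibrated, then $R(\delta)\ge\lfloor v_1\delta\rfloor/v_1$, however many later positions are not.

### 4.2 What does the frontier look like at large length?

**Theorem 4.5 (A singular limit).** *Suppose every valid prefix has the same rank profile, with $v$ valid tokens. Suppose ranks $1,\dots,a$ are valid and rank $a+1$ is invalid, where $1\le a<v$. As $d\to\infty$, $R$ converges uniformly on $[0,1]$ to a continuous nondecreasing function $\Phi$. It satisfies $\Phi(1)=1$ and, with the digits of (1),*

$$\Phi(\delta)=\sum_{t\ge1}b_tv^{-t}\qquad(0\le\delta<1).$$

1. ***(Singularity)*** *$\Phi'=0$ almost everywhere.*
2. ***(Power law)*** *If $a\ge2$, then $\Phi(\delta)=\Theta(\delta^{\ln v/\ln a})$ as $\delta\downarrow0$.*
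3. ***(Threshold)*** *If $a=1$, let $\delta_c=\min_{k\ge2}e(k)/(k-1)\in(0,1)$. Then $\Phi(\delta)>0$ exactly when $\delta>\delta_c$. For $\delta<\delta_c$, $R(\delta)$ decays exponentially in $d$.*
4. ***(Cantor function)*** *If the profile is $\{1,3\}$, then $\Phi(\delta)=\mathsf C(\max\{2\delta-1,0\})$, where $\mathsf C$ is the Cantor function.*

**Interpretation.** Within this family, the collapse described in [1] occurs only if the second-ranked token is invalid and the error budget is at most $\delta_c$. If the top two tokens are valid, every precision below one is compatible with recall bounded away from zero. The proof is in Appendix B.

### 4.3 Arbitrary models

Without Assumption 4.1, recall can vanish with length. The next theorem gives the worst possible rate.

**Theorem 4.6 (Worst-case recall).**

1. *For every model, valid set and integer $0\le\ell\le d$, some cutoff strategy has*
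$$\mathrm{Prec}(S)\ge K^{-\ell}P^\star,\qquad \mathrm{Rec}(S)\ge\ell/d .$$
2. *For all $K\ge3$ and $1\le n<d$, there is an instance with $P^\star=1$ in which, for every strategy and every integer $\ell\ge0$,*
$$\mathrm{Prec}(S)>K^{-(\ell+1)}+(2/K)^n\quad\Longrightarrow\quad\mathrm{Rec}(S)\le\frac{\ell}{d-n}+2^{-n}.$$
3. *If the top token is valid at every valid prefix, some cutoff strategy has precision at least $1/K$ and recall at least $1/2$.*

**Interpretation.** Fix $K\ge3$ and $\pi\in(0,1]$, and take $n=\lceil\sqrt d\,\rceil$. Parts 1 and 2 show that the optimal recall at precision $\pi P^\star$, in the worst instance of length $d$, is

$$\frac{\lfloor\log_K(1/\pi)\rfloor+o(1)}{d}.$$

Taking $n=\lfloor d/2\rfloor$ instead shows that exponential collapse is possible for every $\pi>1/K$. By part 1, it is impossible for $\pi\le1/K$.

This also limits the scope of the formal result in [1, Appendix E]. There, $\mathrm{Prec}(S)$ and $\mathrm{Rec}(S)$ are factored as $\prod_t\bar\alpha_t(S)$ and $\prod_t\bar\beta_t(S)$. The factors lie in $[0,1]$ and are conditional averages of local precision and local recall. Step $t$ is called *$(\eta,\rho)$-hard* if every strategy with $-\ln\bar\alpha_t(S)\le\eta$ has $-\ln\bar\beta_t(S)\ge\rho$. The bound proved there is exponential in the number of hard steps.

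**Corollary 4.7 (Hard steps are rare).** *For $\eta,\rho>0$, the number of $(\eta,\rho)$-hard steps is at most*

$$\eta^{-1}\ln(K/P^\star)+\rho^{-1}\ln d.$$

*If the top token is valid at every valid prefix, it is at most $\eta^{-1}\ln K+\rho^{-1}\ln2$.*

Both results are proved in Appendix C.

## 5 Diversity Collapses: Reachable outputs are rarely sampled

The strategies of Section 4 reach many valid sequences but give most of them very little probability. Any diversity of positive order detects this. The next theorem needs no assumption on branching, on the top token, or on the shape of the model's probabilities.

**Theorem 5.1 (Local failures compound for diversity).** *For every model, valid set and cutoff strategy with positive precision,*

$$\mathrm{Prec}(S)\,\mathrm{Div}_q(S)\le\kappa\qquad(q\ge\tfrac12),$$

$$\mathrm{Div}_q(S)\le\big(\kappa/\mathrm{Prec}(S)\big)^{q/(1-q)}\qquad(0<q<\tfrac12).$$

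*If the rank profile depends only on the position, some strategy attains the first bound. If the cutoff also depends only on the position, then $\mathrm{Div}_q(S)=\mathrm{Rec}(S)$ for all $q$.*

**Interpretation.** At $q=1$, local trade-offs at $m$ positions give $\mathrm{Div}_1\le(1-\delta)^{-1}e^{-cm}$. This is the bound stated in [1], with their entropy-based diversity in place of recall and with $C=1$. Their conclusion that order miscalibration limits diversity is therefore correct. Recall is the only Hill order that escapes it.

The bound uses the most favorable path and can be loose in an irregular tree. For orders below one, a single backward recursion gives the optimum in every tree, up to a polynomial factor.

**Theorem 5.2 (Optimal diversity below order one).** *Fix $0<q<1$. Set $Z(y)=1$ for $y\in V$, and at shorter valid prefixes set*

$$Z(u)=\max_k\ k^{-q}\sum_{w\in G_k(u)}Z(uw).$$

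*Let $D_q=|V|^{-1}\big(Z(\varnothing)/(P^\star)^q\big)^{1/(1-q)}$. For every model and valid set,*

$$\big((2K)^q(d+1)\big)^{-1/(1-q)}D_q\ \le\max_{S:\ \mathrm{Prec}(S)\ge P^\star/K}\mathrm{Div}_q(S)\ \le\ K^{q/(1-q)}D_q .$$

**Interpretation.** Dependence on the prefix can help exponentially at positive orders too. For the repeated profile $\{1,3\}$ and $q<\log_32$, the best effective number of outputs $|V|\,\mathrm{Div}_q$ at precision $1/3$ is $(2\cdot3^{-q})^{d/(1-q)}$, up to a polynomial factor. A strategy that depends only on the position reaches at most four valid outputs at that precision, because $(2/3)^3<1/3$. Both theorems are proved in Appendix D.

## 6 Future Work

We have computed the precision–recall frontier of cutoff decoding for position-dependent rank profiles, and its worst case over all models. Local order failures force exponential loss in every diversity of positive order, while recall can remain constant.

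Two questions remain. First, when profiles vary between prefixes, $F^-$ and $F^+$ can differ. Independent random profiles are a natural case in which to seek the exact limit. Second, Theorem 4.4 predicts the long-sequence frontier from a sweep of the first token. This could be tested on tasks with known valid sets.

## References

[1] A. Banayeeanzade, Q. Yang, D. Tarsadiya, F. Bahrani, L. Blas, A. Samuel, R. Jia, M. Razaviyayn and S. P. Karimireddy. Sampling more, getting less: Calibration is the diversity bottleneck in LLMs. arXiv:2605.11128, 2026.

[2] J. Hewitt, C. D. Manning and P. Liang. Truncation sampling as language model desmoothing. arXiv:2210.15191, 2022.

[3] M. Finlayson, J. Hewitt, A. Koller, S. Swayamdipta and A. Sabharwal. Closing the curious case of neural text degeneration. ICLR, 2024.

[4] Y. Zhou, M. Keuper and M. Fritz. Balancing diversity and risk in LLM sampling: How to select your method and parameter for open-ended text generation. arXiv:2408.13586, 2024.

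[5] R. Khanbayov and H. Kurban. Truncation samplers are nested: Comparing decoding rules is a measurement problem. arXiv:2610.15570, 2026.

[6] A. Verine, F. Le Bronnec, K. Zheng, A. Allauzen, Y. Chevaleyre and B. Negrevergne. Improving diversity in language models: When temperature fails, change the loss. ICML, 2025.

[7] N. Papagiannis, A. Grama and W. Szpankowski. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.

[8] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1951.

[9] E. A. Feinberg and A. B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170, 2018.

[10] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

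[11] A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.* 8, 1957.

[12] W. Parry. Symbolic dynamics and transformations of the unit interval. *Trans. Amer. Math. Soc.* 122, 1966.

[13] L. E. Dubins and L. J. Savage. *How to Gamble If You Must.* McGraw-Hill, 1965.

[14] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.* 49, 1948.

[15] M. O. Hill. Diversity and evenness: A unifying notation and its consequences. *Ecology* 54, 1973.

## A Analysis of Theorems 4.3 and 4.4

### A.1 Setup and notation

Set $\kappa(y)=1$ for $y\in V$. At shorter valid prefixes, set $\kappa(u)=s(u)\max_{w\in G(u)}\kappa(uw)$. Then $\kappa(\varnothing)=\kappa$. We write $Q_S(z\mid u)$ for the probability of the completion $z$ when $S$ is started at $u$.

**Lemma A.1 (Small overlap).** *For every model, valid set and cutoff strategy,*

$$\sum_{y\in V}\sqrt{Q_S(y)/|V|}\le\sqrt\kappa .$$

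*Proof.* For a valid prefix $u$, let $h(u)=\sum_z\sqrt{Q_S(z\mid u)/N(u)}$, summed over valid completions. We show $h(u)\le\sqrt{\kappa(u)}$ by backward induction. Both sides equal one on $V$. If $u$ has cutoff $k$, Cauchy–Schwarz and the induction hypothesis give

$$h(u)=\sum_{w\in G_k(u)}\sqrt{\frac{N(uw)}{kN(u)}}\;h(uw)\le\sqrt{\alpha_u(k)\beta_u(k)}\,\max_{w\in G(u)}\sqrt{\kappa(uw)}\le\sqrt{\kappa(u)}.\qquad\square$$

**Lemma A.2 (Pooling budgets never hurts).** *Under Assumption 4.1, let $\Lambda$ be $\Lambda_t^+$ or any $\Lambda_u$ with $|u|=t-1$. Then:*

1. *$\Lambda$ is continuous, strictly increasing, and convex on each interval $[n,n+1]$ with $n$ a nonnegative integer.*
2. *$\Lambda(x)\le v_tx$, with equality at integers.*
3. *$\Lambda(x)+\Lambda(y)\le\Lambda(x+y)$ for all $x,y\ge0$.*

*Proof.* On $[0,1]$, $\Lambda$ is a finite maximum of affine functions with positive slopes. The top token is valid, so $\Lambda(0)=0$. Also $\Lambda(1)=v_t$, since $k-e_u(k)=j_u(k)$. Together with the extension rule, this gives parts 1 and 2.

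For part 3, integer parts contribute equally to both sides, so assume $x,y\in[0,1)$. If $x+y\le1$, convexity gives

$$\Lambda(x)+\Lambda(y)\le\Lambda(0)+\Lambda(x+y)=\Lambda(x+y).$$

Otherwise $x$ and $y$ lie in $[x+y-1,1]$ and have the same sum as its endpoints. Convexity then gives

$$\Lambda(x)+\Lambda(y)\le\Lambda(1)+\Lambda(x+y-1)=\Lambda(x+y).\qquad\square$$

### A.2 Proof of Theorem 4.3

**Lower bound.** For $\delta=1$, open the empty prefix. Now let $\delta<1$ and define $b_t,\delta_t$ by (1). Let $g_t$ be the greedy prefix of length $t$.

At $g_{t-1}$, use a cutoff $k_t$ attaining $\Lambda_t^-(\delta_{t-1})$. Say it keeps $j_t$ valid and $e_t$ invalid tokens. Since $\delta_{t-1}<1$,

$$0\le b_t+\delta_t=k_t\delta_{t-1}-e_t<j_t,$$

so $0\le b_t\le j_t-1$. We can therefore open $b_t$ retained valid children other than $g_t$. Decode greedily below the remaining children other than $g_t$.

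Let $f_t$ be the probability of an invalid output when starting from $g_t$. Then $f_d=0\le\delta_d$. Greedy decoding from a valid prefix never fails, so $f_t\le\delta_t$ implies

$$f_{t-1}\le\frac{e_t+b_t+f_t}{k_t}\le\frac{e_t+b_t+\delta_t}{k_t}=\delta_{t-1}.$$

Hence the precision is at least $1-\delta$.

Let $n_t$ count the valid prefixes of length $t$ in opened subtrees. Then $n_0=0$ and $n_t=v_tn_{t-1}+b_t$. The extension rule gives $\Lambda_t^-(n_{t-1}+\delta_{t-1})=n_t+\delta_t$. Thus $|V|F^-(\delta)=n_d+\delta_d$, which is (2). The strategy reaches these $n_d$ sequences and also $g_d$. Its recall is therefore at least $(n_d+1)/|V|\ge F^-(\delta)$.

**Upper bound.** Let $\mathrm{Prec}(S)\ge1-\delta$. Partition the reachable valid sequences into the set $L$ of those with $Q_S(y)\le1/|V|$ and the set $W$ of the rest. The minimum of two nonnegative numbers is at most their geometric mean, so Lemma A.1 gives

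$$Q_S(L)+\frac{|W|}{|V|}=\sum_{y\in V}\min\Big\{Q_S(y),\frac1{|V|}\Big\}\le\sqrt\kappa. \tag{3}$$

For a reachable valid prefix $u$, let $f(u)$ be the probability that the output lies outside $W$ when starting from $u$. Let $x_t$ be the sum of $f(u)$ over all reachable valid prefixes of length $t$. Then

$$x_0=1-\mathrm{Prec}(S)+Q_S(L)\le\delta+\sqrt\kappa,\qquad x_d=|L|.$$

Suppose $u$ has length $t-1$ and cutoff $k$. Each retained invalid token leads outside $W$, so

$$\sum_{w\in G_k(u)}f(uw)=kf(u)-e_u(k)\le\Lambda_t^+(f(u)).$$

Summing over $u$ and applying Lemma A.2(3) yields $x_t\le\Lambda_t^+(x_{t-1})$. By monotonicity, $|L|\le|V|\,F^+(\delta+\sqrt\kappa)$. Finally, $\mathrm{Rec}(S)=(|L|+|W|)/|V|$, and (3) gives $|W|/|V|\le\sqrt\kappa$. $\square$

### A.3 Proof of Theorem 4.4

Fix $S$ and a valid prefix $u$. Let $p(u)$ and $r(u)$ be the precision and recall of $S$ within the subtree at $u$. Let $\nu$ be the distribution on completions that chooses uniformly among the retained *valid* tokens at each step. It is well defined because the top token is valid.

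For a reachable valid completion $z$, let $A(z)$ and $B(z)$ be the products of the local precisions and local recalls along it. Under invariant branching, a cutoff keeping $j$ valid tokens at position $t$ has local recall $j/v_t$. Therefore

$$Q_S(z\mid u)=\nu(z)A(z),\qquad 1/N(u)=\nu(z)B(z).$$

Since $A,B\in[0,1]$ and $AB\le\kappa(u)$,

$$p(u)+r(u)=\mathbb E_\nu[A+B]\le\mathbb E_\nu[1+AB]\le1+\kappa(u). \tag{4}$$

Taking $u=\varnothing$ proves the first claim.

Now suppose $\mathrm{Prec}(S)\ge1-\delta$, and the first cutoff $k$ keeps $j$ valid tokens $w$. Then $\sum_wp(w)\ge k(1-\delta)$. Applying (4) to each $w$ gives

$$v_1\mathrm{Rec}(S)=\sum_wr(w)\le j-k(1-\delta)+\frac{j\kappa}{s(\varnothing)}\le\Lambda_\varnothing(\delta)+\frac{v_1\kappa}{s(\varnothing)}.$$

The lower bound is immediate for $\delta=1$. For $\delta<1$, it follows from Theorem 4.3 and the first term of (2). $\square$

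## B Analysis of Theorem 4.5

Write $\Lambda$ for the common budget map and $\Lambda^n$ for its $n$-th iterate. Here $\kappa=s^d$ for a constant $s<1$.

**Convergence.** For $d\ge n$ and $x\ge0$, Lemma A.2 gives

$$v^{-n}\lfloor\Lambda^n(x)\rfloor\le v^{-d}\Lambda^d(x)\le v^{-n}\Lambda^n(x). \tag{5}$$

So $v^{-d}\Lambda^d$ converges uniformly on $[0,\infty)$ to a continuous nondecreasing function $\Phi$. The limit satisfies

$$\Phi(0)=0,\qquad \Phi(x+1)=\Phi(x)+1,\qquad \Phi(x)=\Phi(\Lambda(x))/v. \tag{6}$$

Theorem 4.3 and uniform continuity of $\Phi$ on $[0,2]$ show that $R\to\Phi$ uniformly. The digit formula is the limit of (2). By (5), $\Phi(x)>0$ exactly when $\Lambda^n(x)\ge1$ for some $n$.

**Singularity.** Any cutoff that keeps all $v$ valid tokens also keeps an invalid one. Hence

$$\Lambda(1/2)=\tfrac12\max_k\big(j(k)-e(k)\big)<v/2,$$

and (5) gives $\Phi(1/2)<1/2$.

Suppose $\Phi$ has a finite derivative $c>0$ at some $x\in(0,1)$. Let $i_n=\lfloor\Lambda^n(x)\rfloor$, and let $[l_n,r_n]$ be the preimage of $[i_n,i_n+1]$ under $\Lambda^n$. This interval contains $x$, and (6) gives $\Phi(r_n)-\Phi(l_n)=v^{-n}$. Since $c>0$, we have $\Phi(x-\epsilon)<\Phi(x)<\Phi(x+\epsilon)$ for all small $\epsilon>0$. It follows that $l_n,r_n\to x$.

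The map $\Lambda$ is strictly increasing and sends integers to integers. So for $t<n$, the interval $\Lambda^t([l_n,r_n])$ has no integer in its interior. On $[l_n,r_n]$, the iterate $\Lambda^n$ is therefore a composition of increasing convex functions, and is convex. At the midpoint $z_n$ this gives $\Lambda^n(z_n)\le i_n+1/2$. By (6),

$$\frac{\Phi(z_n)-\Phi(l_n)}{\Phi(r_n)-\Phi(l_n)}\le\Phi(1/2)<\frac12 .$$

However, $\Phi(y)=\Phi(x)+c(y-x)+o(r_n-l_n)$ uniformly on $[l_n,r_n]$, so the ratio tends to $1/2$. This is a contradiction. A monotone function has a finite derivative almost everywhere, and hence $\Phi'=0$ almost everywhere.

**Power law.** For $k>a$ we have $e(k)\ge1$, and so

$$k-a\le(v-a)+e(k)\le v\,e(k).$$

It follows that $\Lambda(x)=ax$ on $[0,1/v]$. Also $\Lambda(x)\ge ax$ on $[0,1]$. If $a\ge2$, the iterates of every positive number therefore reach $[1,\infty)$, and in particular $\Phi(1/v)>0$.

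For $0<\delta\le1/v$, let $n$ be the least integer with $a^n\delta>1/v$. Then $a^n\delta\le a/v<1$, and (6) gives

$$v^{-n}\Phi(1/v)\le\Phi(\delta)=v^{-n}\Phi(a^n\delta)\le v^{-n}.$$

Since $a^{-n}=\Theta(\delta)$, we have $v^{-n}=\Theta(\delta^{\ln v/\ln a})$.

**Threshold.** Let $a=1$. Every $k\ge2$ has $e(k)\ge1$, so $\delta_c>0$. The cutoff at the last valid token has $e(k)\le k-2$, so $\delta_c<1$. On $[0,1]$,

$$\Lambda(x)-x=\max_k\big((k-1)x-e(k)\big).$$

This is zero for $x\le\delta_c$, and at least $x-\delta_c$ for $x>\delta_c$. Thus points of $[0,\delta_c]$ are fixed, while the iterates of any larger point reach $[1,\infty)$. This proves the criterion for $\Phi(\delta)>0$. If $\delta<\delta_c$, then $\delta+s^{d/2}$ is a fixed point for large $d$. Theorem 4.3 then gives $R(\delta)\le v^{-d}+s^{d/2}$.

**Cantor function.** For the profile $\{1,3\}$, we have $\Lambda(x)=\max\{x,3x-1\}$ on $[0,1]$, and $\Phi=0$ on $[0,1/2]$. Put $C(z)=\Phi((1+z)/2)$. By (6),

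$$C(z)=\begin{cases}C(3z)/2,&0\le z\le1/3,\\ 1/2,&1/3\le z\le2/3,\\ \big(1+C(3z-2)\big)/2,&2/3\le z\le1.\end{cases}$$

The Cantor function satisfies the same equations. The supremum distance between two bounded solutions is at most half of itself, so $C=\mathsf C$. $\square$

## C Analysis of Theorem 4.6

### C.1 Setup and notation

Let $P(u)>0$ be the best precision attainable from a valid prefix $u$. Then $P(y)=1$ on $V$, and

$$P(u)=\max_k\frac1k\sum_{w\in G_k(u)}P(uw).$$

Let $S^P$ use a maximizing cutoff at every valid prefix. These cutoffs are at most $K$. Since $|G_k(u)|\le k$, some retained valid child has $P(uw)\ge P(u)$. Following such children gives a valid path $\varnothing=u_0,u_1,\dots,u_d$ that is reachable under $S^P$ and satisfies

$$P(u_0)\le P(u_1)\le\cdots\le P(u_d). \tag{7}$$

### C.2 Proof of Theorem 4.6

**Part 1.** Let $V_t$ be the set of valid sequences that extend $u_{t-1}$ but not $u_t$. The sets $V_1,\dots,V_d$ partition $V\setminus\{u_d\}$. Let $J$ index the $\ell$ largest of them.

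For each $t\in J$, use cutoff $K$ at $u_{t-1}$ and open all its children except $u_t$. Elsewhere follow $S^P$. This strategy reaches $u_d$ and all of $V_t$ for $t\in J$, so its recall is at least

$$\frac{1+(\ell/d)(|V|-1)}{|V|}\ge\frac\ell d.$$

Let $p_t$ be its precision from $u_t$, and let $c_t=K^{-|J\cap\{t+1,\dots,d\}|}$. We show $p_t\ge c_tP(u_t)$ by backward induction. The case $t=d$ is clear.

- If $t\in J$, then $p_{t-1}\ge p_t/K\ge c_{t-1}P(u_{t-1})$ by (7).
- If $t\notin J$, the cutoff at $u_{t-1}$ is optimal, and each retained valid child attains at least a fraction $c_t=c_{t-1}$ of its best precision. So again $p_{t-1}\ge c_{t-1}P(u_{t-1})$.

At the empty prefix, this gives precision at least $K^{-\ell}P^\star$.

**Part 2.** Take the vocabulary $\{1,\dots,K\}$, ranked in this order at every prefix, and let $m=d-n$. The valid set consists of the all-ones sequence and $m$ groups. Group $t$ contains the $2^n$ sequences

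$$(\underbrace{1,\dots,1}_{t-1},\underbrace{K,\dots,K}_{m-t+1},z),\qquad z\in\{K-1,K\}^n .$$

Greedy decoding is valid, so $P^\star=1$.

Suppose $S$ reaches sequences in exactly $i$ groups. Reaching group $t$ requires cutoff $K$ after $t-1$ ones, so the all-ones sequence has probability at most $K^{-i}$. Under any cutoff, a token lies in $\{K-1,K\}$ with probability at most $\max\{1/(K-1),2/K\}=2/K$. The groups together therefore have probability at most $(2/K)^n$. Thus

$$\mathrm{Prec}(S)\le K^{-i}+(2/K)^n,\qquad \mathrm{Rec}(S)\le\frac{1+i2^n}{1+m2^n}\le\frac im+2^{-n}.$$

The assumed precision forces $i\le\ell$.

**Part 3.** If $|V|=1$, decode greedily. Otherwise, let $u$ be the longest common prefix of $V$. Greedy decoding reaches $u$, and $u$ has at least two valid children. Use cutoff $K$ there. Decode greedily below a valid child with the fewest completions, and open the others. The chosen child gives precision at least $1/K$, and the others give recall at least $1/2$. $\square$

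### C.3 Proof of Corollary 4.7

Fix a strategy with positive precision and recall. Each hard step contributes more than $\eta$ to $-\ln\mathrm{Prec}(S)$ or at least $\rho$ to $-\ln\mathrm{Rec}(S)$. All contributions are nonnegative, so the number of hard steps is at most

$$\eta^{-1}\ln\frac1{\mathrm{Prec}(S)}+\rho^{-1}\ln\frac1{\mathrm{Rec}(S)}.$$

Apply this to the strategy of part 1 with $\ell=1$, and to the strategy of part 3. $\square$

## D Analysis of Theorems 5.1 and 5.2

### D.1 Proof of Theorem 5.1

Let $Y$ be uniform on $V$ and put $X=|V|\mu(Y)$. For $0<q<1$, we have $\mathrm{Div}_q=(\mathbb E X^q)^{1/(1-q)}$. By Lemma A.1,

$$\mathrm{Div}_{1/2}(S)=\frac1{\mathrm{Prec}(S)}\Big(\sum_{y\in V}\sqrt{Q_S(y)/|V|}\Big)^2\le\frac{\kappa}{\mathrm{Prec}(S)}.$$

Monotonicity in $q$ gives the bound for $q\ge1/2$. For $0<q<1/2$, Jensen's inequality gives $\mathbb EX^q\le(\mathbb E\sqrt X)^{2q}=(\mathrm{Div}_{1/2})^q$, which yields the second bound.

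If both profile and cutoff depend only on the position, then $\mu$ is uniform on the reachable valid sequences. Hence $\mathrm{Div}_q=\mathrm{Rec}=\prod_t\beta_t(k_t)$, while $\mathrm{Prec}=\prod_t\alpha_t(k_t)$. Choosing each $k_t$ to maximize $\alpha_t\beta_t$ makes their product equal to $\kappa$. $\square$

### D.2 Proof of Theorem 5.2

Let $M(S)=\sum_{y\in V}Q_S(y)^q$, so that

$$\mathrm{Div}_q(S)=\frac1{|V|}\Big(\frac{M(S)}{\mathrm{Prec}(S)^q}\Big)^{1/(1-q)}. \tag{8}$$

Backward induction shows that $\max_SM(S)=Z(\varnothing)$. Let $S^Z$ attain this maximum. The upper bound follows from (8).

For the lower bound, take $S^P$ and the path $u_0,\dots,u_d$ from Appendix C.1. Let $\pi_t$ and $\pi_t'$ be the probabilities of reaching $u_t$ under $S^P$ and $S^Z$. Let $A_t=\pi_tP(u_t)/P^\star$ be the share of the precision of $S^P$ that passes through $u_t$.

Following $S^Z$ up to $u_t$ and $S^P$ afterwards is a cutoff strategy, so $\pi_t'P(u_t)\le P^\star$. Therefore

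$$\pi_t\ge A_t\pi_t'. \tag{9}$$

Let $\tau$ be the first index with $A_\tau\le1/2$, or $\tau=d$ if there is none. Since $A_0=1$, we have $\tau\ge1$. For $t<\tau$, let $E_t$ be the set of valid sequences that extend $u_t$ but not $u_{t+1}$. Let $E_\tau$ be the set of valid sequences that extend $u_\tau$. These sets partition $V$.

For each $0\le t\le\tau$, we construct a strategy $S_t$ such that

$$\mathrm{Prec}(S_t)\ge P^\star/K,\qquad Q_{S_t}(y)\ge\frac{Q_{S^Z}(y)}{2K}\quad\text{for all }y\in E_t. \tag{10}$$

**Case $t<\tau$.** Modify $S^P$ by using cutoff $K$ at $u_t$ and following $S^Z$ below every child other than $u_{t+1}$. By (7), the precision from $u_t$ is at least $P(u_{t+1})/K\ge P(u_t)/K$. Nothing changes outside this subtree, which proves the first inequality in (10). For the second, (9) gives $\pi_t\ge\pi_t'/2$. The step at $u_t$ loses at most a factor $K$, and all later steps agree with $S^Z$.

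**Case $t=\tau$.** Modify $S^P$ by following $S^Z$ from $u_\tau$ onward. If $A_\tau\le1/2$, the precision is at least $P^\star/2\ge P^\star/K$. Otherwise $\tau=d$ and the strategy is unchanged. The second inequality in (10) follows from

$$\pi_\tau\ge\frac{\pi_{\tau-1}}K\ge\frac{\pi_{\tau-1}'}{2K}\ge\frac{\pi_\tau'}{2K}.$$

There are at most $d+1$ sets $E_t$, so one of them contributes at least $Z(\varnothing)/(d+1)$ to $M(S^Z)$. For that $t$, (10) gives

$$M(S_t)\ge\frac{Z(\varnothing)}{(2K)^q(d+1)}.$$

Substituting this and $\mathrm{Prec}(S_t)\le P^\star$ into (8) proves the lower bound. $\square$

## E Limitations

**The extremal strategies are not practical decoders.** They make sequences reachable without making them likely, as Theorem 5.1 quantifies. Their purpose is to establish what sequence recall does and does not measure. We report no experiments.

**Sampling is uniform on the retained set.** This follows the definition of sequence precision in [1], and the exact formulas depend on it. The example in Section 1 does not, since under renormalized model probabilities the tenth of ten retained tokens has probability at most $1/10$. That example can also arise from a fixed rule. Give the top $k(u)$ tokens decreasing weights in $(1/2,1]$ and the others decreasing weights in $(0,1/4)$. Then min-$p$ with threshold $1/2$ retains exactly the required sets.

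**The general bounds depend on $K$.** This parameter can be as large as the vocabulary. Theorem 4.6(2) shows that the factor $K$ in precision is unavoidable in the worst case. The bounds of Theorems 4.3, 4.4 and 5.1 contain no such factor.
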